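\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Many-Server Limits of the Erlang-C Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gopalakrishnan and Zhong determined the limit of the Erlang-C formula when the offered load $\rho$ tends to infinity and the number of servers $N$ is such that $(\rho-N)/\sqrt{\rho}$ has a finite or infinite limit. We give an elementary proof of their theorem. Two quadratic Taylor inequalities place the reciprocal of the formula between two explicit Gaussian expressions, for all positive $N$ and $\rho$. All five cases of the theorem can be read off from these bounds.
\end{abstract}

\end{frontmatter}

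\section{Introduction}\label{sec:intro}

Staffing decisions in call centers and similar service systems are commonly based on the $M/M/N$ queue~\cite{GKM,BMR}. This model has Poisson arrivals of rate $\lambda$, an unlimited waiting room, and $N$ exponential servers of rate $\mu$ each. Its offered load is $\rho=\lambda/\mu$. When $\rho<N$, the long-run fraction of customers who wait is the Erlang-C formula
\begin{equation}\label{eq:C}
C(N,\rho)=\frac{\rho^N}{N!}\left(\Big(1-\frac{\rho}{N}\Big)\sum_{i=0}^{N-1}\frac{\rho^i}{i!}+\frac{\rho^N}{N!}\right)^{-1}.
\end{equation}
For $\rho>N$ this expression is not a probability, but it still enters the analysis of queues with blocking or abandonment.

Halfin and Whitt~\cite{HW} showed that $C(N,\rho)$ has a limit in $(0,1)$ under the square-root staffing rule $N=\rho+\beta\sqrt\rho$ with $\beta>0$. The standard proof, presented in~\cite[Section~2]{LMZ}, expresses~\eqref{eq:C} through Poisson probabilities and applies the central limit theorem and Stirling's formula. It works whenever $(\rho-N)/\sqrt\rho$ has a finite limit. Infinite limits need a further argument. Under heavy understaffing, in particular, the two terms inside the bracket in~\eqref{eq:C} cancel to leading order.

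Gopalakrishnan and Zhong~\cite{GZ} obtained the limit of $C(N,\rho)$ for every limit of $(\rho-N)/\sqrt\rho$ in $[-\infty,\infty]$. They start from Jagerman's integral for the Erlang-B formula~\cite{Jagerman}, expand a rescaled integrand in powers of $\rho^{-1/2}$, and pass to the limit term by term. They then reach the infinite cases through the monotonicity of $C$ in $N$ and a study of the limit function.

In this paper, we derive their whole theorem from a single two-sided inequality, Lemma~\ref{lem:bounds}. The idea is to write Jagerman's integral in two variables, related by $1+v=e^u$, and to cut off the exponent at second order in each:
\begin{enumerate}
\item[(i)] In the variable $v$, the inequality $\log(1+v)\ge v-v^2/2$ gives a Gaussian integral as a lower bound.
\item[(ii)] In the variable $u$, the inequality $e^u-1\ge u+u^2/2$ gives a Gaussian integral as an upper bound.
\end{enumerate}
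Both inequalities hold on the whole range of integration, so there is no remainder to estimate. The bounds are also close enough to survive the cancellation just described. The proof therefore needs no central limit theorem, no Stirling formula, no passage to the limit under an integral or a series, and no monotonicity in $N$. It is contained in Section~\ref{sec:proof} and uses only elementary calculus.

Both forms of the integral appear in~\cite{GZ}, and we rederive them in two lines. Replacing an exponent by a quadratic is the idea behind Laplace's method. Our contribution is the observation that the two forms err in opposite directions, and that this settles every regime. The closest earlier inequality is due to D'Auria~\cite{DAuria}, who used stochastic ordering to prove a monotonicity conjecture from~\cite{JLZconj}. Combined with the Halfin--Whitt limit, his result gives the first of the two bounds in Lemma~\ref{lem:bounds} when $N>\rho$. Janssen, van Leeuwaarden and Zwart~\cite{JLZ08,JLZ11} give two-sided Gaussian bounds that are more accurate than ours under square-root staffing, but these rest on the analysis of an implicit function related to the Lambert $W$ function.

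\medskip
\noindent\textbf{Notation.} As in~\cite{GZ}, we write $f\in o(g)$, $f\in\Theta(g)$ or $f\in\omega(g)$ according as $|f/g|$ tends to zero, to a finite positive limit, or to infinity. Let $\phi$ be the standard normal density and $\Phi^c(x)=\int_x^\infty\phi(t)\,dt$. For $x\in\mathbb R$, put
\[
m(x):=\frac{\Phi^c(x)}{\phi(x)},\qquad \xi(x):=x\,m(x),\qquad G(x):=1-\xi(x).
\]
The staffing shortfall and its two natural scalings are
\[
\delta:=\rho-N,\qquad a:=\frac{\delta}{\sqrt\rho},\qquad b:=\frac{\delta}{\sqrt N}.
\]

\section{Main Result}\label{sec:main}

Fix $\mu>0$. The system with arrival rate $\lambda$ has load $\rho^\lambda=\lambda/\mu$ and a positive integer number $N^\lambda$ of servers. Nothing is assumed about $N^\lambda$ beyond the condition in each case below. In particular, it may stay bounded, or grow faster than $\lambda$.

\begin{theorem}[Gopalakrishnan and Zhong~\cite{GZ}]\label{thm:main}
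\[
\lim_{\lambda\to\infty}C\big(N^\lambda,\rho^\lambda\big)=
\begin{cases}
\infty, & 0<\rho^\lambda-N^\lambda\in\omega(\sqrt\lambda),\\
\big(1-\xi(z)\big)^{-1}\in(1,\infty), & 0<\rho^\lambda-N^\lambda\in\Theta(\sqrt\lambda),\\
1, & |N^\lambda-\rho^\lambda|\in o(\sqrt\lambda),\\
\big(1-\xi(z)\big)^{-1}\in(0,1), & 0<N^\lambda-\rho^\lambda\in\Theta(\sqrt\lambda),\\
0, & 0<N^\lambda-\rho^\lambda\in\omega(\sqrt\lambda),
\end{cases}
\]
where, in the three middle cases, $z=\lim_{\lambda\to\infty}(\rho^\lambda-N^\lambda)/\sqrt{N^\lambda}\in\mathbb R$.
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}. The same proof covers real $N^\lambda>0$; see Remark~\ref{rem:real}.

\section{Implications of the Method}\label{sec:implications}

The main application in~\cite{GZ} is to the $M/M/N{+}M$ queue, in which each waiting customer abandons at rate $\theta>0$. Our method applies to this model too, and gives a bound for finite systems along with the limits. Let $P(N,\rho;\mu,\theta)$ be the steady-state probability of delay. Put $\kappa:=\sqrt{\mu/\theta}$ and
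\[
H(x):=\left(1+\frac{m(x)}{\kappa\,m(-\kappa x)}\right)^{-1}\quad(x\in\mathbb R),\qquad H(-\infty):=0,\qquad H(\infty):=1.
\]

\begin{proposition}\label{prop:A}
Fix $\mu,\theta>0$. For every integer $N\ge1$ and every $\rho>0$,
\[
P(N,\rho;\mu,\theta)\ge H\Big(\frac{\rho-N}{\sqrt\rho}\Big).
\]
If $(\rho^\lambda-N^\lambda)/\sqrt{\rho^\lambda}\to z\in[-\infty,\infty]$ as $\lambda\to\infty$, then $P(N^\lambda,\rho^\lambda;\mu,\theta)\to H(z)$.
\end{proposition}

The limits are those of~\cite[Proposition~1]{GZ}, and for finite $z$ they go back to~\cite{GMR}. The inequality says that the limiting formula never overestimates the probability of delay. For $\theta=\mu$, it reduces to an inequality of Bohman~\cite{Bohman} for the Poisson distribution. Proposition~\ref{prop:A} is proved in~\ref{app:A} and is not used for Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

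We state two lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}\label{lem:bounds}
For every integer $N\ge1$ and every $\rho>0$, the number $C(N,\rho)^{-1}$ lies in the closed interval with endpoints
\[
G(a)\qquad\text{and}\qquad\frac{\rho}{N}\,G(b).
\]
\end{lemma}

\begin{lemma}\label{lem:G}
The function $G$ is positive and strictly decreasing. For $x>0$, we have $G(x)\le x^{-2}$ and $G(-x)\ge x^2$.
\end{lemma}

By the two lemmas, $C=C(N,\rho)$ is always finite and positive. We omit the superscript $\lambda$, and recall that $\rho=\lambda/\mu\to\infty$.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{When} $|N-\rho|\in\Theta(\sqrt\lambda)\cup o(\sqrt\lambda)$: In each of the three middle cases, $a$ has a finite limit $z$, which is positive, zero and negative, respectively. Hence $N/\rho=1-a/\sqrt\rho\to1$, and so $b\to z$. Since $G$ is continuous, both endpoints in Lemma~\ref{lem:bounds} tend to $G(z)$. Therefore
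\[
C\to G(z)^{-1}=\big(1-\xi(z)\big)^{-1}.
\]
The stated ranges follow from $G(0)=1$ and Lemma~\ref{lem:G}.

\item \textbf{When} $0<\rho-N\in\omega(\sqrt\lambda)$: Here $a\to\infty$. By Lemma~\ref{lem:G}, both endpoints are at most $\rho/\delta^2$. Therefore
\[
C\ge\frac{\delta^2}{\rho}=a^2\to\infty.
\]

\item \textbf{When} $0<N-\rho\in\omega(\sqrt\lambda)$: Here $a\to-\infty$ and $N=\rho+|\delta|$. By Lemma~\ref{lem:G}, the endpoints are at least $\delta^2/\rho$ and $\rho\delta^2/N^2$, respectively, and the second number is the smaller. Therefore
\[
0<C\le\frac{N^2}{\rho\,\delta^2}=\left(\frac1{|a|}+\frac1{\sqrt\rho}\right)^2\to0.\tag*{$\blacksquare$}
\]
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:bounds}}

Since $\phi(x+t)/\phi(x)=e^{-xt-t^2/2}$, we have
\begin{equation}\label{eq:m}
m(x)=\int_0^\infty e^{-xt-t^2/2}\,dt.
\end{equation}
Dividing the bracket in~\eqref{eq:C} by $\rho^N/N!$ gives
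\begin{equation}\label{eq:CS}
C(N,\rho)^{-1}=1-\frac{\delta}{N}\,(S-1),\qquad\text{where}\quad
S:=\frac{N!}{\rho^N}\sum_{i=0}^N\frac{\rho^i}{i!}=\sum_{k=0}^N\binom Nk\frac{k!}{\rho^k}.
\end{equation}
Insert $k!/\rho^k=\rho\int_0^\infty v^ke^{-\rho v}\,dv$ and use the binomial theorem. Then integrate by parts and substitute $1+v=e^u$:
\begin{align}
S&=\rho\int_0^\infty(1+v)^Ne^{-\rho v}\,dv\label{eq:Sv}\\
&=1+N\int_0^\infty(1+v)^{N-1}e^{-\rho v}\,dv
=1+N\int_0^\infty e^{Nu-\rho(e^u-1)}\,du.\label{eq:Su}
\end{align}
Apply $\log(1+v)\ge v-v^2/2$ in~\eqref{eq:Sv} and $e^u-1\ge u+u^2/2$ in~\eqref{eq:Su}. These hold for all $u,v\ge0$, and they yield
\[
\rho\int_0^\infty e^{-\delta v-Nv^2/2}\,dv\;\le\;S\;\le\;1+N\int_0^\infty e^{-\delta u-\rho u^2/2}\,du.
\]
By~\eqref{eq:m}, with $t=\sqrt N\,v$ on the left and $t=\sqrt\rho\,u$ on the right, this reads
\begin{equation}\label{eq:S}
\frac{\rho}{\sqrt N}\,m(b)\;\le\;S\;\le\;1+\frac{N}{\sqrt\rho}\,m(a).
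\end{equation}
The expression for $C(N,\rho)^{-1}$ in~\eqref{eq:CS} is affine in $S$, so it lies between its values at the two bounds in~\eqref{eq:S}. At the upper bound, its value is $1-a\,m(a)=G(a)$. At the lower bound, since $1+\delta/N=\rho/N$, its value is $\frac\rho N\big(1-b\,m(b)\big)=\frac\rho NG(b)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:G}}

For every $x\in\mathbb R$, we have $\int_0^\infty(x+t)e^{-xt-t^2/2}\,dt=1$. Subtracting $x\,m(x)$ and using~\eqref{eq:m} gives
\[
G(x)=\int_0^\infty t\,e^{-xt-t^2/2}\,dt,
\]
which is positive and strictly decreasing in $x$. For $x>0$, the inequalities $e^{-t^2/2}\le1$ and $e^{xt}\ge x^2t^2/2$ give
\[
G(x)\le\int_0^\infty te^{-xt}\,dt=\frac1{x^2},\qquad
G(-x)\ge\frac{x^2}{2}\int_0^\infty t^3e^{-t^2/2}\,dt=x^2.\tag*{$\blacksquare$}
\]

\begin{remark}\label{rem:real}
For real $N>0$, the Erlang-C formula is usually defined by $C(N,\rho)^{-1}=\rho\int_0^\infty v(1+v)^{N-1}e^{-\rho v}\,dv$; see~\cite{JvD,DAuria}. Define $S$ by~\eqref{eq:Sv}. Writing $v=(1+v)-1$ and using~\eqref{eq:Su}, we get $C(N,\rho)^{-1}=S-\frac\rho N(S-1)$, which is the first identity in~\eqref{eq:CS}. No later step uses that $N$ is an integer, so Lemma~\ref{lem:bounds} and Theorem~\ref{thm:main} hold for real $N>0$.
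\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:A}}\label{app:A}

Let $(p_i)$ be the stationary distribution of the number of customers, and put $\hat N=\kappa^2N$ and $\hat\rho=\kappa^2\rho$. The birth--death balance equations give $\sum_{i<N}p_i/p_N=S-1$ and
\[
T:=\sum_{k\ge0}\frac{p_{N+k}}{p_N}=\sum_{k\ge0}\frac{\hat\rho^{\,k}}{(\hat N+1)\cdots(\hat N+k)}=\hat N\int_0^1(1-v)^{\hat N-1}e^{\hat\rho v}\,dv.
\]
To check the last equality, expand $e^{\hat\rho v}$ into its series of nonnegative terms and use the beta integral. Poisson arrivals see time averages, so $P=P(N,\rho;\mu,\theta)$ equals $\sum_{i\ge N}p_i$. Thus
\[
P^{-1}=1+\frac{S-1}{T}.
\]

Substituting $1-v=e^{-u}$, or else integrating by parts, we obtain two forms of $T$:
\[
T=\hat N\int_0^\infty e^{-\hat Nu+\hat\rho(1-e^{-u})}\,du=1+\hat\rho\int_0^1(1-v)^{\hat N}e^{\hat\rho v}\,dv.
\]
In the first, use $1-e^{-u}\ge u-u^2/2$. In the second, use $\log(1-v)\le-v-v^2/2$ and then extend the integral to $[0,\infty)$. By~\eqref{eq:m},
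\begin{equation}\label{eq:T}
\frac{\kappa N}{\sqrt\rho}\,m(-\kappa a)\;\le\;T\;\le\;1+\frac{\kappa\rho}{\sqrt N}\,m(-\kappa b).
\end{equation}
The upper bound in~\eqref{eq:S} and the lower bound in~\eqref{eq:T} give $P\ge H(a)$. Now let $\lambda\to\infty$ with $a\to z$.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{When} $z\in\mathbb R$: As before, $N/\rho\to1$ and $b\to z$. By~\eqref{eq:S} and~\eqref{eq:T}, $(S-1)/\sqrt\rho\to m(z)$ and $T/\sqrt\rho\to\kappa\,m(-\kappa z)$. Hence $P\to H(z)$.

\item \textbf{When} $z=\infty$: For $a>0$, \eqref{eq:m} gives $m(a)\le1/a$ and $m(-\kappa a)\ge m(0)$. Hence $1\ge P\ge H(a)\to1$.

\item \textbf{When} $z=-\infty$: For $N>\rho$, the series for $T$ gives $T\le\sum_{k\ge0}(\rho/N)^k=N/|\delta|$. By~\eqref{eq:CS}, it follows that $P\le C(N,\rho)$, which tends to $0$ by Theorem~\ref{thm:main}.\hfill$\blacksquare$
\end{itemize}

\end{document}
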